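# Compatibility of meta-elliptical margins with a given generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-elliptical copula can be fitted through its margins: the correlation matrix from pairs, and the density generator from small sub-vectors. Suppose that all $m$-dimensional margins of a $d$-dimensional copula are meta-elliptical with a given generator. Must their correlation parameters form a positive semi-definite matrix? We show that they must when $m\ge4$, whatever the generator. For pairs and triples, we give a necessary and sufficient tail condition within a wide class of normal variance mixtures. For Student margins with $\nu$ degrees of freedom, a negative eigenvalue is possible exactly when $\nu<4-m$ and $d\ge m+2$. We also find the exact asymptotics of the lowest common correlation of $d$ variables with Student pair copulas.

## 1. Introduction

A centred elliptical law on $\mathbb R^k$ is described by a positive definite matrix $\Sigma$ and a density generator $g$. It has density $|\Sigma|^{-1/2}g(x^\top\Sigma^{-1}x)$ and is denoted by $\mathcal E_k(0,\Sigma,g)$; see [2]. When $\Sigma$ is a correlation matrix, the coordinates share a density $f$ that does not depend on $\Sigma$. The copula of this law is the meta-elliptical copula $\mathcal{ME}_k(\Sigma,g)$ of [7].

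The generators that extend to every dimension are those of normal variance mixtures [11]. These are the laws of $SZ$, where $Z$ is Gaussian and $S>0$ is independent of $Z$. The generator in dimension $k$ and the characteristic function are then
$$g_k(u)=E\big[(2\pi S^2)^{-k/2}e^{-u/(2S^2)}\big],\qquad \Psi(t^\top\Sigma t),\quad\text{where }\Psi(u):=E\,e^{-S^2u/2}.\tag{1}$$
The Student family corresponds to $\nu/S^2\sim\chi^2_\nu$.

Inference for these copulas relies heavily on margins. The entries of $\Sigma$ are obtained from Kendall's tau through $\Sigma_{ij}=\sin(\pi\tau_{ij}/2)$ [9], and the estimated matrix is projected onto the positive semi-definite cone. Derumigny and Fermanian [3] give conditions under which the generator is identifiable. They observe that it can be estimated from sub-vectors of any size $m\ge2$ (their Remark 3), and they treat data with missing values, where only sub-vectors are seen. Fitting a model in this way uses only the ellipticity of the $m$-dimensional margins. How large must $m$ be for these margins to come from a genuine correlation matrix?

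This is a compatibility problem in the sense of [10, Chapter 3]. Much is known when a single coefficient is prescribed for each pair: Pearson and Spearman correlations [4, 16], other concordance measures [8], or tail dependence coefficients [6]. The closest result is that of McNeil, Nešlehová and Smith [14], who show that some Kendall matrices are attained by no elliptical law; see also [18]. Laws with elliptical pairs are used as a statistical model in [13], and infinite exchangeable sequences with spherical pairs are studied in [15].

Here the whole law of every small sub-vector is prescribed. If $f$ has a finite variance, the answer is immediate, because $\Sigma$ is proportional to a covariance matrix. We know of no earlier criterion for a prescribed generator with infinite variance, or of any study of the role of $m$.

In Section 2, we prove that quadruples always force positive semi-definiteness. For pairs and triples, the outcome is decided by the growth of the truncated moment of order $4-m$ of $f$. Section 3 measures the effect for Student pairs with $\nu<2$: the usual lower bound $-1/(d-1)$ on a common correlation is multiplied by an explicit constant between $1$ and $\pi/2$, which is asymptotically sharp. Two auxiliary estimates are proved in the appendices.

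## 2. Compatibility of meta-elliptical margins

Fix integers $2\le m<d$ and an $m$-dimensional generator $g$. We write $\Sigma_J$ for the principal submatrix indexed by $J$, and $\phi$ for the standard normal density. The letter $C$ denotes a finite positive constant that may change from line to line.

**Definition 1.** Let $\Sigma$ be a symmetric $d\times d$ matrix with unit diagonal whose principal submatrices of size $m$ are positive definite. We write $\Sigma\in\mathcal K_{d,m}(g)$ if some $d$-dimensional copula has $J$-margin $\mathcal{ME}_m(\Sigma_J,g)$ for every $J$ with $|J|=m$.

Applying the quantile function of $f$ to each coordinate shows that this is equivalent to the existence of a random vector $X$ with
$$X_J\sim\mathcal E_m(0,\Sigma_J,g)\qquad\text{whenever }|J|=m.\tag{2}$$

### 2.1. Arbitrary generators

**Proposition 1.** *Every matrix in $\mathcal K_{d,m}(g)$ is positive semi-definite in each of the following cases:*

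*(i) $d=m+1$;*

*(ii) $m\ge4$;*

*(iii) $m\le3$ and $\int|x|^{4-m}f(x)\,dx<\infty$.*

No assumption on $g$ is made in (i) and (ii). The reason behind (ii) is that conditioning an elliptical vector on two of its coordinates always produces finite variances.

**Proof of Proposition 1.** Let $X$ satisfy (2).

(i) Take $\lambda\in\mathbb R^d$. If one of its entries vanishes, then $\lambda^\top\Sigma\lambda\ge0$ by Definition 1. Otherwise, split $\lambda=\lambda^{(1)}+\lambda^{(2)}+\lambda^{(3)}$ along the sets $\{1\}$, $\{2\}$, $\{3,\dots,d\}$. Put $Y_a=\lambda^{(a)\top}X$ and $B_{ab}=\lambda^{(a)\top}\Sigma\lambda^{(b)}$.

Each pair $(Y_a,Y_b)$ involves at most $m$ coordinates of $X$, so it is centred elliptical and nondegenerate. Sheppard's orthant formula gives
$$\theta_{ab}:=\arccos\big(B_{ab}/\sqrt{B_{aa}B_{bb}}\big)=\pi\,P(Y_aY_b<0).$$
Among three signs, either zero or two pairs disagree. Hence the three angles satisfy the triangle inequalities, and their half-sum $\theta$ is at most $\pi$. The determinant of the normalized matrix $B$ is therefore
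$$4\sin\theta\prod_{a<b}\sin(\theta-\theta_{ab})\ge0.$$
Its smaller principal minors are positive. Thus $B$ is positive semi-definite, and $\lambda^\top\Sigma\lambda=\sum_{a,b}B_{ab}\ge0$.

(ii) and (iii). Property (2) passes to smaller sub-vectors, so we may assume $m\le4$. Let $I=\{1,\dots,m-2\}$, which is empty if $m=2$. Set
$$W=\Sigma_I^{-1/2}X_I,\qquad Y_j=\frac{X_j-\Sigma_{jI}\Sigma_I^{-1}X_I}{(1-\Sigma_{jI}\Sigma_I^{-1}\Sigma_{Ij})^{1/2}},\quad j\notin I.$$
Let $\Gamma$ be the Schur complement of $\Sigma_I$ in $\Sigma$, normalized to have unit diagonal. It is positive semi-definite if and only if $\Sigma$ is. For distinct $i,j\notin I$,
$$(W,Y_i,Y_j)\sim\mathcal E_m\big(0,\ \mathrm{Id}_{m-2}\oplus\Gamma_{\{i,j\}},\ g\big).\tag{3}$$

The vector $(W,Y_j)$ is spherical in $\mathbb R^{m-1}$; let $R$ be its norm. When $R\ge1$, the probability $P(|W|\le1\mid R)$ equals $1$, $(2/\pi)\arcsin(1/R)$ and $1-\sqrt{1-R^{-2}}$ for $m=2,3,4$ respectively. So it is always at most $R^{2-m}$, and
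$$0<c_0:=E[Y_j^2;|W|\le1]\le E\,R^{4-m}<\infty.$$
By (3), $Y_j-\Gamma_{ij}Y_i$ is conditionally symmetric given $(W,Y_i)$. Hence $E[Y_iY_j;|W|\le1]=c_0\Gamma_{ij}$, and $\Gamma$ is a Gram matrix. $\square$

### 2.2. Normal variance mixtures

The remaining cases are $m\in\{2,3\}$ and $d\ge m+2$. From now on, $g=g_m$ is given by (1). If $\Sigma\in\mathcal K_{d,m}(g)$ is positive semi-definite, the prescribed margins are those of the possibly singular elliptical vector $SZ$, with $Z\sim\mathcal N(0,\Sigma)$. A negative eigenvalue is thus the only obstacle to a joint elliptical model.

Set
$$p:=4-m,\qquad V(r):=\int_0^r x^pf(x)\,dx,\qquad \kappa:=\liminf_{r\to\infty}\frac{r^{p+1}f(r)}{V(r)}.$$
The inequality $\kappa>0$ says that the truncated moment $V$ grows at a power rate at all large scales. Our construction also needs a mild regularity assumption.

**Condition 1.** We have $g_d(0)<\infty$ and $\liminf_{r\to\infty}\{-rf'(r)/f(r)\}>0$.

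The second part excludes densities $f$ that become almost flat, on a logarithmic scale, arbitrarily far in the tail.

**Theorem 2.** *Let $m\in\{2,3\}$ and $d\ge m+2$.*

*(i) If $\kappa=0$, every matrix in $\mathcal K_{d,m}(g)$ is positive semi-definite.*

*(ii) Assume $\kappa>0$ and Condition 1. Let $\Sigma_0$ be a correlation matrix of rank $d-1$ whose kernel is spanned by a vector with no zero entry. Then $\mathcal K_{d,m}(g)$ contains every symmetric matrix with unit diagonal that is close enough to $\Sigma_0$. In particular, it contains the indefinite matrix $(\Sigma_0-\delta\,\mathrm{Id})/(1-\delta)$ for all small $\delta>0$.*

So in case (ii), the set $\mathcal K_{d,m}(g)$ extends beyond the set of correlation matrices at every generic boundary point.

**Example 1.** Suppose that $g_d(0)<\infty$ and that $f$ is regularly varying with index $-1-\nu$, where $\nu>0$. The monotone density theorem, applied to $g_1$, gives $-rf'(r)/f(r)\to1+\nu$. Karamata's theorem gives $\kappa=\max(p-\nu,0)$. See [1] for both. Together with Proposition 1, this shows that for all $2\le m<d$,
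$$\mathcal K_{d,m}(g)\text{ contains an indefinite matrix}\iff d\ge m+2\ \text{ and }\ \nu<4-m.$$
This covers the Student and the sub-Gaussian stable generators. For instance, four variables can have Cauchy pair copulas with a common parameter below $-1/3$, whereas Cauchy triples always force positive semi-definiteness.

**Example 2.** Infinite moments alone are not enough. Let $P(S=s_k)=2^{-k}$, where $s_1=2$ and $s_{k+1}=s_k^{10}$. Then $f$ has no moment of positive order. However, at $r=s_k^2$ we have $r^3f(r)\le s_k^6\{\phi(s_k)+\phi(0)/s_{k+1}\}\to0$. Hence $\kappa=0$, and (i) applies.

For (ii), we look for a characteristic function $\Psi(N(t))$, where $N$ is homogeneous of degree two but not quadratic. Such laws are the multidimensional versions introduced by Eaton [5]; see also [12]. Obtaining them by smooth perturbation of a Euclidean norm is a classical idea for zonoids [17]. The new point is that $N$ can be made equal to an indefinite quadratic form on all coordinate subspaces of dimension $m$.

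**Proof of Theorem 2 (i).** Keep the notation of (3), and let $\varphi_r(y)=ye^{-y^2/(2r^2)}$. The matrix with entries
$$A_{ij}(r)=E\big[e^{-|W|^2/2}\varphi_r(Y_i)\varphi_r(Y_j)\big]$$
is positive semi-definite. Each entry depends only on one of the laws (3). With $u=S^2/r^2$, a Gaussian integration gives, for $i=j$ as well as $i\ne j$,
$$A_{ij}(r)=\Gamma_{ij}\,E\Big[\omega_r\Big\{1+\frac{(1-\Gamma_{ij}^2)u^2}{1+2u}\Big\}^{-3/2}\Big],\qquad \omega_r:=\frac{S^2(1+S^2)^{(p-2)/2}}{(1+2u)^{3/2}}.\tag{4}$$

Since $f(r)=E[S^{-1}\phi(r/S)]$, we have $E[S^{-1};S>\theta r]\le f(r)/\phi(1/\theta)$ for every $\theta>0$. As $\omega_r\le r^3S^{p-3}$ and $p\le2$, it follows that
$$E[\omega_r;S>\theta r]\le C_\theta\,r^{p+1}f(r).\tag{5}$$
On the other hand, $S^p\le C\omega_r$ when $1\le S\le r$, and $E\omega_r$ is positive and nondecreasing in $r$. Formula (A.1) of Appendix A then yields
$$V(r)\le C\{E\omega_r+r^{p+1}f(r)\},\qquad r\ge1.$$

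If $\kappa=0$, we deduce that $r^{p+1}f(r)=o(E\omega_r)$ along some sequence $r\to\infty$. By (5), the event $\{S>\theta r\}$ is negligible in (4) along this sequence. On its complement, the expression in braces lies in $[1,1+\theta^4]$. Since $\theta$ is arbitrary, $A(r)/E\omega_r\to\Gamma$ along the sequence. Thus $\Gamma$ and $\Sigma$ are positive semi-definite. $\square$

**Proof of Theorem 2 (ii).**

*Step 1: perturbation of characteristic functions.* Let $\mathcal H$ be the space of even real functions on $\mathbb R^d$ that are homogeneous of degree two and of class $C^{d+3}$ off the origin. Its norm is the largest absolute value, on the unit sphere, of the derivatives of order at most $d+3$. For $N\in\mathcal H$ positive off the origin, set
$$k_N(x)=(2\pi)^{-d}\int e^{-ix^\top y-N(y)/2}\,dy,\qquad P_N(x)=E\big[S^{-d}k_N(x/S)\big].$$
When $N(y)=|y|^2$, we have $P_N(x)=g_d(|x|^2)$. For two such functions,
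$$e^{-N'/2}-e^{-N/2}=\frac{N-N'}2\int_0^1e^{-\{N+u(N'-N)\}/2}\,du.$$
Lemma 5 in Appendix B applies to this difference.

Comparing $N$ with $|y|^2$ shows that $k_N$ is integrable. So $P_N$ is a real integrable function with Fourier transform $\Psi\circ N$. Moreover, for $N'$ close to $N$,
$$|P_{N'}(x)-P_N(x)|\le C_N\|N'-N\|\,\bar g(|x|),\qquad \bar g(r):=E\big[S^{-d}(1+r/S)^{-d-2}\big].$$
Lemma 4 in Appendix A gives $\bar g(r)\le Cg_d(r^2)$. We have proved the following.

> $(\ast)$ If $P_N(x)\ge g_d(|x|^2)/2$ for all $x$, then $\Psi\circ N'$ is a characteristic function for every $N'$ in an open neighbourhood of $N$ in $\mathcal H$.

*Step 2: an identity for sparse vectors.* Let $\lambda$ span the kernel of $\Sigma_0$. Write $t=v+s\lambda$ with $v\perp\lambda$. Choose linear coordinates $w\in\mathbb R^{d-1}$ for $v$ such that $t^\top\Sigma_0t=|w|^2$. Put $z_j=v_j/\lambda_j$, so that $t_j=\lambda_j(s+z_j)$.

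For each $J$ with $|J|=m$, let $\Delta_J=\prod_{k<l,\ k,l\in J}(z_k-z_l)$. Fix two distinct indices $i(J),j(J)$ outside $J$, which is possible because $d\ge m+2$. Define $a$ and $b$ by
$$\frac{\sum_J\Delta_J^2\,(s+z_{i(J)})(s+z_{j(J)})}{\sum_J\Delta_J^2}=s^2+s\,b(w)+a(w).\tag{6}$$
The denominator vanishes exactly when the $z_j$ take fewer than $m$ distinct values. Since $v\perp\lambda$, the corresponding set $\mathcal L$ of vectors $w$ is $\{0\}$ if $m=2$, and a finite union of lines if $m=3$. Off $\mathcal L$, the functions $a$ and $b$ are smooth. The first is even and homogeneous of degree two, and the second is odd and homogeneous of degree one.

Let $\mathcal T$ be the set of vectors with at most $m$ nonzero coordinates. If $t\in\mathcal T$ and $t_{i(J)}t_{j(J)}\neq0$, then at least two coordinates of $t$ in $J$ vanish, so $\Delta_J=0$. Every term of the numerator in (6) is therefore zero, and
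$$s^2+s\,b(w)+a(w)=0\qquad\text{for }t\in\mathcal T,\ w\notin\mathcal L.\tag{7}$$
Also, $|s|\le C|w|$ on $\mathcal T$, because this closed cone meets $\mathbb R\lambda$ only at the origin.

*Step 3: flattening near the exceptional lines.* Write $y=(w,\sigma)\in\mathbb R^{d-1}\times\mathbb R$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Choose one unit vector $e$ on each line of $\mathcal L\times\{0\}$, and set
$$\chi_{e,\varepsilon}(y)=\chi\Big(\frac{|y-(e^\top y)e|^2}{\varepsilon^2(e^\top y)^2}\Big),\qquad \chi_\varepsilon=\sum_e\chi_{e,\varepsilon},\qquad N_\varepsilon(y)=|w|^2+\{1-\chi_\varepsilon(y)\}\sigma^2,$$
with the convention $\chi(\infty)=0$. For small $\varepsilon$, the supports of the $\chi_{e,\varepsilon}$ are disjoint off the origin, $N_\varepsilon\in\mathcal H$, and $N_\varepsilon(y)\ge(1-\varepsilon^2)|y|^2$.

We claim that $N_\varepsilon$ satisfies the hypothesis of $(\ast)$ when $\varepsilon$ is small. If $m=2$, there are no lines and $N_\varepsilon(y)=|y|^2$, so this is clear. If $m=3$, then
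$$e^{-N_\varepsilon(y)/2}-e^{-|y|^2/2}=\sum_eU_e(y),\qquad U_e(y):=e^{-|y|^2/2}\big\{\exp\big(\sigma^2\chi_{e,\varepsilon}(y)/2\big)-1\big\}.$$
Take orthonormal coordinates whose first axis is $e$ and whose last coordinate is $\sigma$. Substitute $y=(\tau_1,\varepsilon\tau')$, and put $q(\tau)=\tau_d^2\,\chi(|\tau'|^2/\tau_1^2)/2\in\mathcal H$. Then
$$\varepsilon^{-2}U_e(\tau_1,\varepsilon\tau')=q(\tau)\int_0^1\exp\Big\{-\frac{\tau_1^2+\varepsilon^2|\tau'|^2}2+u\varepsilon^2q(\tau)\Big\}\,du.$$
This function of $\tau$ is supported in $\{|\tau'|\le|\tau_1|\}$, where the exponent is at most $-|\tau|^2/4$. It thus satisfies the hypothesis of Lemma 5 uniformly in $\varepsilon\le1$. Undoing the substitution, whose Jacobian is $\varepsilon^{d-1}$, gives
$$|\widehat U_e(x)|\le C\varepsilon^{d+1}(1+\varepsilon|x|)^{-d-2}.$$
Since $p=1$, Lemma 4 now yields
$$|P_{N_\varepsilon}(x)-g_d(|x|^2)|\le C\varepsilon^{d+1}\bar g(\varepsilon|x|)\le C\varepsilon^\gamma g_d(|x|^2)$$
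for some $\gamma>0$. This proves the claim. Fix such an $\varepsilon$, and let $\mathcal O$ be the neighbourhood of $N_\varepsilon$ given by $(\ast)$.

*Step 4: matching the margins.* Let $\zeta(y)=\chi\{4\sigma^2/(\varepsilon^2|w|^2)\}$. The product $(1-\chi_\varepsilon)\zeta$ vanishes near every $y\ne0$ with $w\in\mathcal L$. Indeed, if $4\sigma^2>\varepsilon^2|w|^2$, then $\zeta=0$ near $y$. Otherwise, $w$ is a nonzero point of one of the lines, and $\chi_\varepsilon=1$ near $y$. Therefore
$$N_{\varepsilon,\eta}:=N_\varepsilon+(1-\chi_\varepsilon)\,\zeta\,\{\eta\sigma\,b(w)+\eta^2a(w)\}$$
belongs to $\mathcal H$, and it tends to $N_\varepsilon$ in $\mathcal H$ as $\eta\to0$.

Define the invertible linear map $L_\eta t=(w,\eta s)$. Fix $\eta>0$ so small that $N_{\varepsilon,\eta}\in\mathcal O$ and $\zeta(L_\eta t)=1$ for all nonzero $t\in\mathcal T$. The second requirement can be met because $|s|\le C|w|$ on $\mathcal T$. For such $t$, if $w\notin\mathcal L$, then (7) gives
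$$N_{\varepsilon,\eta}(L_\eta t)=|w|^2+\{1-\chi_\varepsilon(L_\eta t)\}\,\eta^2\{s^2+s\,b(w)+a(w)\}=t^\top\Sigma_0t.$$
If $w\in\mathcal L$, then $\chi_\varepsilon(L_\eta t)=1$, and the value is again $t^\top\Sigma_0t$.

Finally, define $N$ by
$$N(L_\eta t)=N_{\varepsilon,\eta}(L_\eta t)+t^\top(\Sigma-\Sigma_0)t.$$
For $\Sigma$ close to $\Sigma_0$, we have $N\in\mathcal O$. The matrices $\Sigma_J$, $|J|=m$, are then positive definite, because $\lambda\notin\mathcal T$. So $t\mapsto\Psi\{N(L_\eta t)\}$ is the characteristic function of some vector $X$, and it equals $\Psi(t^\top\Sigma t)$ on $\mathcal T$. This is (2). $\square$

**Remark 1.** The vector $X$ just constructed has a density, and every linear combination of its coordinates has the law $f$ up to scale. On a sample from $X$, the pairwise Kendall estimator converges to $\Sigma$. If $\Sigma$ is indefinite, the projection of this estimator onto the correlation matrices cannot converge to $\Sigma$. Projection then makes the estimate of at least one correctly specified pair copula inconsistent.

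## 3. The lowest correlation of Student pair copulas

Theorem 2 is local: it does not say how negative an eigenvalue can be. For equal correlations, we can determine this exactly in high dimension.

Let $\rho_d(\nu)$ be the infimum of the numbers $\rho$ such that some $d$-dimensional copula has all its bivariate margins equal to the Student copula with parameters $(\rho,\nu)$. By Example 1, $\rho_d(\nu)=-1/(d-1)$ when $\nu\ge2$ and $d\ge3$. For $0<\nu<2$ and $Z\sim\mathcal N(0,1)$, set
$$c_\nu:=\frac{E|Z|^\nu}{(E|Z|^{1+\nu/2})^2}=\frac{\sqrt\pi\;\Gamma\big(\frac{\nu+1}2\big)}{2\,\Gamma\big(1+\frac\nu4\big)^2}.$$

**Theorem 3.** *Let $0<\nu<2$. For every $d\ge4$,*
$$-\frac{c_\nu}{d-1}\le\rho_d(\nu)<-\frac1{d-1}.$$
*Moreover, $(d-1)\rho_d(\nu)\to-c_\nu$ as $d\to\infty$.*

The smallest eigenvalue $1+(d-1)\rho$ can therefore approach $1-c_\nu$, but cannot go below it. For Cauchy pairs, $c_1\approx1.079$. The constant tends to $1$ as $\nu\to2$, and to $\pi/2$ as $\nu\to0$.

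The construction keeps the absolute values of an ordinary Student vector and redraws only its signs. The power weights that appear in it are those of the classical Schur test.

**Proof of Theorem 3.** The strict inequality follows from Theorem 2 with $\lambda=(1,\dots,1)$.

*Step 1: the lower bound.* Let $X$ have Student pairs with parameter $\rho<0$. For $0<\beta<\nu/2$, let $\psi(x)=\operatorname{sign}(x)|x|^\beta$. The variables $\psi(X_i)$ have finite variance, so their common correlation is at least $-1/(d-1)$.

The factor $S^\beta$ cancels in this correlation. By Mehler's formula, it equals $\sum_{k\text{ odd}}a_k^2\rho^k\le a_1^2\rho$, where the $a_k$ are the normalized Hermite coefficients of $\psi$. Since $a_1^2=(E|Z|^{1+\beta})^2/E|Z|^{2\beta}$, letting $\beta\uparrow\nu/2$ gives $\rho\ge-c_\nu/(d-1)$.

*Step 2: reduction to a problem about signs.* Fix $0<c'<c<c_\nu$ and set $\rho=-c'/d$. It remains to show that this value is attainable for all large $d$. Let $q_\rho$ be the bivariate Student density. Its explicit form gives, uniformly in $(x,y)$,
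$$\frac{q_\rho(x,y)}{q_0(x,y)}=1+\rho\,k(x,y)+O(\rho^2),\qquad k(x,y):=\frac{(\nu+2)xy}{\nu+x^2+y^2}.\tag{8}$$
Take independent standard normal variables $Z_0,\dots,Z_d$, independent of $S$, and put
$$M_i=S\,\big|\sqrt{|\rho|}\,Z_0+\sqrt{1-|\rho|}\,Z_i\big|.$$
Each pair $(M_i,M_j)$ has density $2(q_\rho+q_{-\rho})$ on $(0,\infty)^2$.

Call a symmetric measurable kernel $K$ *realizable* if there are random signs $\xi_1,\dots,\xi_d$ such that
$$E[\xi_i\xi_j\mid M_i,M_j]=K(M_i,M_j)\qquad\text{for all }i\ne j.$$
It suffices to realize $K_\rho:=(q_\rho-q_{-\rho})/(q_\rho+q_{-\rho})$. Indeed, after multiplying all the $\xi_i$ by one independent fair sign, each pair $(\xi_iM_i,\xi_jM_j)$ then has density $q_\rho$.

Realizable kernels form a convex set. This set contains every symmetric $K$ with $\|K\|_\infty\le2/(\pi d)$. To see this, condition on the $M_i$ and take the signs of a Gaussian vector with correlations $\sin\{\pi K(M_i,M_j)/2\}$, which form a diagonally dominant matrix.

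We shall prove that, for every $\delta>0$ and all large $d$, there is a realizable kernel $K^{(d)}$ with
$$\|dK^{(d)}+ck\|_\infty\le\delta.\tag{9}$$
This is enough. By (8) and (9), we can write $K_\rho=(c'/c)K^{(d)}+(1-c'/c)K$, where $d\|K\|_\infty\le\{\delta+o(1)\}/(1-c'/c)$. This is below $2/\pi$ when $\delta$ is small and $d$ is large.

*Step 3: a covariance matrix for each value of $S$.* Let $T$ and $T'$ be chi variables with $\nu+1$ and $\nu+2$ degrees of freedom. The density of $1/S$ at $u$ is proportional to $u^{\nu-1}e^{-\nu u^2/2}$. Hence, for $x,y>0$, $z=x/S$, $z'=y/S$ and $F\ge0$,
$$E[z\phi(z)F(z)]=xf(x)\;E\,F\Big(\frac{xT}{\sqrt{\nu+x^2}}\Big),\tag{10}$$
$$E[zz'\phi(z)\phi(z')F(z,z')]=xy\,q_0(x,y)\;E\,F\Big(\frac{(x,y)\,T'}{\sqrt{\nu+x^2+y^2}}\Big).\tag{11}$$

Now set $\beta=\nu/2<1$ and $B=E|Z|^{1+\beta}$. Then $E\,T^{1-\beta}=B/E|Z|^\nu$, so $cB\,E\,T^{1-\beta}=c/c_\nu<1$. For all large $L$, the interval $\Lambda=[1/L,L]$ therefore satisfies
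$$cB\,E[T^{1-\beta}\mid T\in\Lambda]\le1.\tag{12}$$

For $h>0$ and $a\in\mathbb Z$, let $x_a=e^{ah}$ and $I_a=[x_a,x_{a+1})$. Define
$$z_a=x_a/S,\qquad \pi_a=2(1-1/L)\,h\,z_a\phi(z_a)\,\mathbf 1\{z_a\in\Lambda\},\qquad \mu_a=\pi_az_a.$$
Call the cell $I_a$ *active* if $z_a\in\Lambda$. For fixed $L$ and $h$, the number of active cells is bounded. On active cells, $\pi_a$ and $\mu_a$ are bounded above and away from zero. All these bounds are uniform in $S$. By comparison with a Riemann integral, $\sum_a\pi_az_a^{1+\beta}\le B$ for every $S$ once $h$ is small.

By (10), the ratio $E[\pi_az_a^{1-\beta}]/E\pi_a$ equals $E[(tT)^{1-\beta}\mid tT\in\Lambda]$ for some $t\in(0,1)$. The density of $tT$ divided by that of $T$ is decreasing, so this ratio is at most $E[T^{1-\beta}\mid T\in\Lambda]$. By (12), there are deterministic numbers $\theta_a\in[0,1]$ such that
$$v_a:=\pi_a\big(cBz_a^{1-\beta}+\theta_a\big)\qquad\text{satisfies}\qquad E\,v_a=E\,\pi_a.\tag{13}$$
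The matrix $A=\operatorname{diag}(v_a)-c\,\mu\mu^\top$, indexed by the active cells, is positive semi-definite. Indeed, the Cauchy–Schwarz inequality gives
$$c\Big(\sum_a\mu_au_a\Big)^2\le cB\sum_a\pi_az_a^{1-\beta}u_a^2\le\sum_av_au_a^2.$$
Let $G$ be $A^{1/2}$ times a vector of new independent fair signs. It is uniformly bounded, and $E[GG^\top\mid S]=A$.

*Step 4: drawing the signs.* Let $\Omega=\{|Z_0|\le d^{1/4}\}$. This event is independent of $S$, and its probability tends to one. Given $(S,Z_0)$, the variables $\log M_i$ are i.i.d. On $\Omega$, their density at $\log(Sz)$ tends to $2z\phi(z)$ as $d\to\infty$, uniformly in $S$, $Z_0$ and $z\in[1/L,2L]$. For small $h$ and large $d$, this density is therefore at least $\pi_a/h$ on $\log I_a$.

On $\Omega$, we can thus mark the indices by independent thinning in the following way. Given $(S,Z_0)$, an index $i$ is marked and has $M_i\in I_a$ with probability $\pi_a$. In that case, $\log M_i$ is uniform on $\log I_a$. Off $\Omega$, no index is marked.

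Let $n_a$ be the number of marked indices in $I_a$. For an active cell, let $D_a$ be an element of $\{-n_a,-n_a+2,\dots,n_a\}$ closest to $\sqrt d\,G_a$. For the other cells, let $D_a=0$. Give the marked indices of $I_a$ signs chosen uniformly among those with sum $D_a$. Give independent fair signs to all unmarked indices.

For active cells, $|D_a|\le\sqrt d\,|G_a|+1$ always holds. On $\Omega$, the count $n_a$ is conditionally binomial with parameters $(d,\pi_a)$. So $|D_a-\sqrt d\,G_a|\le1$ with conditional probability tending to one, uniformly. It follows that
$$E[D_aD_b\mid S,Z_0]=d\{A_{ab}+o(1)\}$$
on $\Omega$, uniformly over $S$, $Z_0$ and the active cells. By exchangeability and (13), for $i\ne j$,
$$E[\xi_i\xi_j;\,M_i\in I_a,\,M_j\in I_b]=\frac{E[D_aD_b-\mathbf 1\{a=b\}\,n_a]}{d(d-1)}=-\frac{c+o(1)}d\,E[\mu_a\mu_b].\tag{14}$$
The last $o(1)$ is uniform in $a,b\in\mathbb Z$, because the probability that both cells are active is at most $C\,E[\mu_a\mu_b]$.

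*Step 5: computing the kernel.* The signs do not depend on the positions of the marked points inside their cells. So the signed mass (14) is spread uniformly over $\log I_a\times\log I_b$. By (11),
$$E[\mu_a\mu_b]=4(1-1/L)^2h^2\,x_ax_b\,q_0(x_a,x_b)\,k_L(x_a,x_b),$$
where, with $(u,u')=(x,y)/\sqrt{\nu+x^2+y^2}$,
$$k_L(x,y):=E\big[uu'T'^2;\ uT'\in\Lambda,\ u'T'\in\Lambda\big].$$
Since $u,u'\le1$ and $E\,T'^2=\nu+2$, we have
$$0\le k-k_L\le 2E\,T'/L+E[T'^2;T'>L].$$

By (8), the density of $(\log M_i,\log M_j)$ at $(\log x,\log y)$ is $4xy\,q_0(x,y)\{1+o(1)\}$, uniformly. On $I_a\times I_b$, both $xy\,q_0(x,y)$ and $k(x,y)$ vary by a factor $1+O(h)$, uniformly in $a$ and $b$. The kernel realized by our signs therefore satisfies
$$dK^{(d)}(x,y)=-\{c+o(1)\}(1-1/L)^2\{1+O(h)\}\,k_L(x_a,x_b),\qquad (x,y)\in I_a\times I_b.$$
As $k$ is bounded, (9) follows by taking $L$ large, then $h$ small, then $d$ large. Since $c'<c_\nu$ was arbitrary, the proof is complete. $\square$

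## 4. Conclusion

Meta-elliptical margins of dimension four with a common generator always have a positive semi-definite parameter matrix. For pairs and triples, this depends on the generator. Under Condition 1, it fails exactly when $d\ge m+2$ and the truncated moment of order $4-m$ grows at a power rate at all large scales. In the Student family, the thresholds are two degrees of freedom for pairs and one for triples.

Some questions remain open. We do not know whether Condition 1 can be removed from Theorem 2 (ii). Outside the normal variance mixtures, we have only the sufficient conditions of Proposition 1. The exact value of $\rho_d(\nu)$ for fixed $d\ge4$ and $\nu<2$, and the analogue of $c_\nu$ for triples, are also unknown.

## Appendix A. Tail estimates for normal variance mixtures

Let $p\in\{1,2\}$. Since $f(x)=E[S^{-1}\phi(x/S)]$, we have
$$V(r)=E\Big[S^p\int_0^{r/S}z^p\phi(z)\,dz\Big]\asymp E\big[S^p\min(1,r/S)^{p+1}\big],\tag{A.1}$$
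where $\asymp$ means that the ratio lies between two absolute positive constants.

**Lemma 4.** *Assume $d\ge3$, Condition 1 and $\kappa>0$. There are constants $C,\gamma>0$ such that*
$$\varepsilon^{d+p}\,\bar g(\varepsilon r)\le C\varepsilon^\gamma g_d(r^2)\qquad\text{for all }r\ge0\text{ and }0<\varepsilon\le1.$$

**Proof of Lemma 4.** Put $z=r/S$, and let $E_r$ denote expectation after weighting the law of $S$ by $S^{-1}\phi(z)/f(r)$. Then
$$E_r\,z^2=-rf'(r)/f(r),\qquad r^{d-1}g_d(r^2)=(2\pi)^{-(d-1)/2}f(r)\,E_r\,z^{d-1}.$$
Jensen's inequality and Condition 1 give $f(r)\le Cr^{d-1}g_d(r^2)$ for large $r$. As $\kappa>0$, there is $r_0>0$ such that
$$V(r)\le Cr^{d+p}g_d(r^2),\qquad r\ge r_0.$$
Next, $z^{d+p}(1+z)^{-d-2}\le\min(1,z)^{p+1}$. So (A.1) gives $r^{d+p}\bar g(r)\le CV(r)$ for all $r>0$.

Condition 1 implies $E\,S^{-d}<\infty$, so $f$ is continuous and positive on $[0,\infty)$. The function $rV'(r)/V(r)$ is continuous and positive, tends to $p+1$ at zero, and has lower limit $\kappa$ at infinity. It is therefore bounded below by some $\gamma\in(0,1]$. Integrating, we get $V(\varepsilon r)\le\varepsilon^\gamma V(r)$. For $r\ge r_0$, this yields
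$$\varepsilon^{d+p}\bar g(\varepsilon r)\le Cr^{-d-p}V(\varepsilon r)\le C\varepsilon^\gamma g_d(r^2).$$
For $r\le r_0$, use $\bar g\le E\,S^{-d}$ and $g_d(r^2)\ge g_d(r_0^2)>0$. $\square$

## Appendix B. Decay of a Fourier transform

The following estimate is standard.

**Lemma 5.** *Let $U$ be of class $C^{d+3}$ on $\mathbb R^d\setminus\{0\}$. Assume that, for some $\delta,c>0$,*
$$|\partial^\alpha U(y)|\le\delta\,|y|^{2-|\alpha|}e^{-c|y|^2}\qquad\text{for all }|\alpha|\le d+3.$$
*Then $|\widehat U(x)|\le C\delta(1+|x|)^{-d-2}$, where $C$ depends only on $c$ and $d$.*

**Proof of Lemma 5.** Use a smooth dyadic partition of unity to write $U=\sum_{j\in\mathbb Z}U_j$, with $U_j$ supported in $\{2^{j-1}\le|y|\le2^{j+1}\}$. Rescaling and integrating by parts $d+3$ times gives
$$|\widehat U_j(x)|\le C\delta\,2^{j(d+2)}e^{-c4^{j-1}}(1+2^j|x|)^{-d-3}.$$
The sum over $j$ is at most $C\delta$. Splitting it at $2^j|x|=1$ gives two geometric series, so it is also at most $C\delta|x|^{-d-2}$. $\square$
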